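\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\rsup}{\widehat r_{\mathrm{sup}}}
\newcommand{\alg}{\texttt{AR2}}

\title{Non-Stationary Auto-Regressive Bandits:\\ A Short Proof of the Regret Bound for \alg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Golrezaei and Bouneffouf proposed the algorithm \alg{} for bandits whose expected rewards follow truncated auto-regressive (AR) processes, and bounded its per-round regret against the best arm of each round. This paper gives a short, self-contained proof of their bound. The proof rests on two observations: (i) the regret of a pull is at most a fixed multiple of the square root of the time since that arm was last pulled, and (ii) the gap of an arm moves so slowly that this regret can be charged to the rounds just before the pull. The resulting bound holds for all values of the parameters. It implies the original bound throughout the regime adopted in the original proof. A lower bound shows that the restriction to this regime, which the original statement leaves implicit, cannot be dropped.
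\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a decision maker repeatedly chooses one of $k$ arms and sees only the reward of that arm. In applications such as advertising and recommendation, the arms keep changing while they are unobserved, so exploration can never stop. \citet{CGB} model these changes by independent truncated AR-1 processes with parameter $\alpha$ and noise level $\sigma$. Their main result, Theorem~3 of that paper, bounds the per-round regret of their algorithm \alg{} by $k^3\alpha^2\sigma^2$, up to logarithmic factors.

An analysis of \alg{} faces two challenges.
\begin{enumerate}
\item One exploratory pull may cost far more than $\alpha^2\sigma^2$. Its cost has to be spread over many rounds, although the times of the pulls depend on the rewards.
\item The rewards decay geometrically and are truncated at a boundary. The decay enters each comparison between two rounds, and the truncation makes both the increments and the steady state non-Gaussian.
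\end{enumerate}
We show that the two can be separated. The second is settled by two facts about a single arm, neither of which involves the algorithm. The first is then a deterministic argument in which $\alpha$ no longer appears.

\subsection{Main Contributions}

We prove the regret bound for \alg{}, with the algorithm and its parameters unchanged (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Four short lemmas take the place of the seven lemmas and two claims of the original proof. The savings have three sources.

First, we charge regret \emph{backward}. \citet{CGB} distribute the regret of a pull forward until the next pull of the same arm, with geometric weights. They must then bound the numerator and the denominator of each share by separate case analyses, and treat optimal arms by a further argument. We charge a pull to a window that ends at the pull and whose length depends only on its regret. All we need from the algorithm is one inequality (Lemma~\ref{lem:pull}).

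Second, we absorb the decay into the noise at the outset. On our good event, the decay over $n$ rounds is no larger than the confidence width for $n$ rounds. We never divide by a power of $\alpha$, and so we need neither the original lower bound on $\alpha$ nor the upper bound on $k$.

Third, each fact about a single arm comes from examining one step of the process. Concentration follows because truncation is $1$-Lipschitz. Anti-concentration of the steady state follows from the test functions $x^2$ and $|x-b|$. The latter argument applies to the discrete process itself, boundary atoms included, whereas the original takes its density from a continuous-time analogue.

\subsection{Related Work}

The model is a restless bandit \citep{Whittle}. Apart from \citet{CGB}, the closest work is that of \citet{SU} on arms that follow Brownian motions. Alternating between a leader and a queue of activated arms, and amortizing a pull over the time between pulls, go back to that work, whose model has no geometric decay. We keep this principle of amortization. From \citet{CGB} we also keep the use of a good event, the intermediate goal of showing that the superior arm is nearly optimal, and the shape of the final charge. All of these are proved here from scratch. Our treatment of the steady state combines the second-moment argument of \citet{Kingman} with a discrete form of Tanaka's formula; see \citet{Miyazawa} for a use of that formula with reflected diffusions.

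Other lines of work limit the total variation of the rewards \citep{BGZ}, analyze sampling algorithms by information-theoretic methods \citep{LKV,MR}, or let the actions drive an AR process \citep{Bacchiocchi}. They concern other algorithms or models, and we know of no other proof of the bound for \alg.

\section{Preliminaries}

\textbf{Expected rewards and their evolution.} Fix $k\ge2$, $\alpha,\sigma\in(0,1)$ and $\cR>0$. At round $t$, arm $i\in[k]$ has expected reward $r_i(t)\in[-\cR,\cR]$ and realized reward $R_i(t)=r_i(t)+\sigma Z_i(t)$. The $Z_i(t)$ are standard normal, independent of each other and of the initial states. Write
\[
s=\alpha\sigma,\qquad \rho=\frac1{\cR}+\frac{\sqrt{1-\alpha}}{s},
\]
and let $\cB(y)$ be the point of $[-\cR,\cR]$ nearest to $y$. The states evolve by
\[
r_i(t+1)=\cB\big(\alpha R_i(t)\big)=\cB\big(\alpha r_i(t)+sZ_i(t)\big).
\]
In particular, pulling arm $i$ at round $t$ reveals $r_i(t+1)$.

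\medskip\noindent
\textbf{Steady state.} We use Doeblin's theorem in the following form. If a Markov chain moves from every state to one fixed state with probability at least $p>0$, then it has a unique stationary law, to which it converges in total variation from any start. Each arm moves to $\cR$ with probability at least $\P[sZ_i(t)\ge2\cR]>0$. Hence an arm has a unique stationary law $\pi$, and the vector of states converges in total variation to $\pi^{\otimes k}$. The number $\rho$ will act as a bound on the density of $\pi$.

\medskip\noindent
\textbf{Feedback structure and goal.} An algorithm chooses an arm $I_t$ from its past observations and then sees $R_{I_t}(t)$. Let $r^\star(t)=\max_i r_i(t)$, and call $\Delta_i(t)=r^\star(t)-r_i(t)$ the \emph{gap} of arm $i$.

\begin{definition}[Steady state regret]
The regret at round $t$ is $\reg(t)=\Delta_{I_t}(t)$. The per-round steady state regret is
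$\overline{\reg}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\reg(t)]$.
\end{definition}

\section{Regret Lower Bound}\label{sec:lower}

We first record how the regret must depend on $\rho$. This serves only to interpret the upper bound and plays no part in its proof.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $k=2$ and $s\le\cR/3$, every algorithm has $\overline{\reg}\ge c\rho s^2$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, follows the idea of Theorem~1 of \citet{CGB}: when two arms are within $s$ of each other, unobserved noise decides which is better in the next round. We add that this happens with probability at least $\rho s/16$.

\section{Algorithm \alg}

We recall the algorithm of \citet{CGB}, with the parameters of their theorem:
\[
N=\lceil ks^{-3}\rceil,\qquad c_0=\sqrt{4\log(1/s)+4\log N+2\log(4k)},\qquad \delta=c_0s .
\]
Its confidence widths are
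\[
F(n)=\delta\sqrt{\frac{1-\alpha^{2n}}{1-\alpha^2}},\qquad n=0,1,\dots,\infty .
\]
Note that $F$ is increasing, $F(1)=\delta$, and $F(n)\le\delta\sqrt n$.

The algorithm restarts every $N$ rounds. It begins each such \emph{epoch} by emptying a set $\cT$ of triggered arms and pulling every arm once. Each later round $t$ of the epoch runs as follows, with ties broken by any fixed rule.

\medskip\noindent
\textbf{Estimates.} Let $\tau$ be the last round strictly before $t$ at which arm $i$ was pulled. The \emph{age} of the arm is $a_i(t)=t-\tau$, and its estimate is $\widehat r_i(t)=\alpha^{a_i(t)-1}r_i(\tau+1)$.

\medskip\noindent
\textbf{Superior arm.} Of the arms $I_{t-1}$ and $I_{t-2}$, the one with the larger estimate is \emph{superior}. Its estimate is denoted by $\rsup(t)$.

\medskip\noindent
\textbf{Triggered arms.} A non-superior arm $i\notin\cT$ joins $\cT$, with triggering time $t$, if
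\begin{equation}\label{eq:trigger}
\rsup(t)-\widehat r_i(t)\le24F(a_i(t)).
\end{equation}
An arm leaves $\cT$ when it is pulled or becomes superior.

\medskip\noindent
\textbf{Alternation.} If $t$ is odd and $\cT\neq\emptyset$, the algorithm pulls the member of $\cT$ that was triggered first. In all other rounds it pulls the superior arm.

\section{Regret of Algorithm \alg}

Write $\log^+x=\max\{0,\log x\}$.

\begin{theorem}\label{thm:main}
Let $A=40k\delta$. For all $k\ge2$, $\alpha,\sigma\in(0,1)$ and $\cR>0$, algorithm \alg{} satisfies
\[
\overline{\reg}\le16\rho kA^2\Big(2+\log^+\frac{2\cR}{A}\Big)+11\cR s^2 .
\]
\end{theorem}

\begin{corollary}[Theorem 3 of \citealp{CGB}]\label{cor:main}
Fix constants $\cR,c'>0$. If $\alpha\in[1/2,1)$ and $\sigma\ge c'\sqrt{1-\alpha}$, then \alg{} satisfies
\[
\overline{\reg}=O\Big(c_0^2\alpha^2\sigma^2k^3\big(1+|\log(c_0\alpha\sigma\sqrt k)|\big)\Big).
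\]
\end{corollary}

\begin{proof}
Here $\rho\le1/\cR+2/c'$ and $\log^+(2\cR/A)\le\log^+\cR+|\log(\delta\sqrt k)|$.
\end{proof}

The corollary differs from the printed statement in three ways.

(i) We do not need the hypothesis $k\le\mathcal K(\alpha)=\lfloor\frac12(\log(1/8)/\log\alpha+1)\rfloor$.

(ii) The printed logarithmic factor is $\log(c_0\alpha\sigma\sqrt k)$. Since this can be negative or zero, it has to be read as above.

(iii) The condition $\sigma\ge c'\sqrt{1-\alpha}$ is not in the printed statement. It is an assumption of the original proof, adopted in the appendix of \citet{CGB} in and directly after the remark ``Uniform Approximation''. Without it the statement is false. Indeed, take $\alpha=1/2$ and $k=2=\mathcal K(1/2)$, and let $\sigma\to0$. The stated bound is then $O(\sigma^2\log^2(1/\sigma))$, while Theorem~\ref{thm:lower} gives regret $\Omega(\sigma)$. Theorem~\ref{thm:main} covers such parameters as well. For two arms, fixed $\cR$ and $s\le\cR/3$, it matches Theorem~\ref{thm:lower} up to logarithmic factors.

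\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

There are four steps. Step 1 defines a good event on which gaps move slowly. Step 2 bounds the regret of a pull by the age of the arm. Step 3 charges this regret to earlier rounds, and Step 4 takes expectations.

Because \alg{} restarts, the expected regret of an epoch is a bounded function of the states at its first round and of the parity of that round. The states converge to $\pi^{\otimes k}$ in total variation. It therefore suffices to bound the expected average regret of one epoch started from $\pi^{\otimes k}$, for either parity. We number its rounds $1,\dots,N$; the words ``odd'' and ``even'' still refer to the original numbering.

\medskip\noindent
\textbf{Step 1: The good event.} Let $\cG$ be the event that, for all arms $i$ and all $1\le u\le t\le N$,
\begin{equation}\label{eq:good}
|r_i(t)-\alpha^{t-u}r_i(u)|\le F(t-u)\qquad\text{and}\qquad|r_i(t)|\le F(\infty).
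\end{equation}
A Chernoff bound, given in Appendix~\ref{app:good}, yields the following.

\begin{lemma}\label{lem:good}
$\P[\cG^c]\le s^2/2$.
\end{lemma}

We use two consequences of $\cG$. The first is immediate from the definition of the estimates:
\begin{equation}\label{eq:est}
|\widehat r_i(t)-r_i(t)|\le F(a_i(t)-1).
\end{equation}
In particular, the error is at most $\delta$ for $I_{t-1}$ and $I_{t-2}$, and hence for the superior arm. For the second, note that $(1-\alpha^n)F(\infty)\le\sqrt{1-\alpha^{2n}}\,F(\infty)=F(n)$. Thus \eqref{eq:good} gives $|r_i(u+n)-r_i(u)|\le2F(n)\le2\delta\sqrt n$. The maximum $r^\star$ obeys the same bound, so
\begin{equation}\label{eq:slow}
|\Delta_i(t)-\Delta_i(u)|\le4\delta\sqrt{|t-u|}.
\end{equation}

\medskip\noindent
\textbf{Step 2: The regret of one pull.} A costly pull can only come after a long wait.

\begin{lemma}\label{lem:pull}
On $\cG$, if the arm pulled at a round $t>5k$ has age $a$, then
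\[
\reg(t)\le24k\delta+30\delta\sqrt a\le A\sqrt a .
\]
\end{lemma}

\begin{proof}
(a) \emph{No arm $j$ stays in $\cT$ unpulled for $2k$ consecutive rounds.} Otherwise, each of the $k$ odd rounds among them pulls another arm that was triggered no later than $j$. That arm can rejoin $\cT$ only with a later triggering time than $j$. This produces $k$ distinct arms other than $j$, which is impossible.

(b) \emph{If $k\le u\le N-2k-1$, an arm $j$ that is optimal at round $u$ is pulled during $[u,u+2k+1]$.} Suppose not. Then $j$ is not superior in any of the $2k$ rounds $u+2,\dots,u+2k+1$. At $v=u+2$, \eqref{eq:est} and \eqref{eq:slow} give
\[
\rsup(v)-\widehat r_j(v)\le\delta+\Delta_j(v)+F(a_j(v))\le7\delta+F(a_j(v))\le8F(a_j(v)).
\]
So $j$ passes the test \eqref{eq:trigger} and lies in $\cT$ throughout these $2k$ rounds, contradicting (a).

(c) \emph{The gap $\ell(t)$ of the superior arm is at most $24k\delta$ for all $t\ge3k+2$.} For $t>k$ and $v\in\{t-1,t-2\}$, the superior arm has an estimate at least that of $I_v$. Hence, by \eqref{eq:est} and \eqref{eq:slow},
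\[
\ell(t)\le\Delta_{I_v}(t)+2\delta\le\reg(v)+8\delta .
\]
One of $t-1,t-2$ is even, and $\reg=\ell$ at even rounds after round $k$. Induction on $t-v$ therefore gives
\[
\ell(t)\le\reg(v)+8\delta(t-v)\qquad\text{for all }k\le v<t .
\]
Put $u=t-2k-2$. By (b), an arm optimal at $u$ is pulled at some $v\in[u,t-1]$, and $\reg(v)\le4\delta\sqrt{v-u}\le8\delta(v-u)$ by \eqref{eq:slow}. Thus $\ell(t)\le8\delta(2k+2)\le24k\delta$.

Now let $t>5k$ and $i=I_t$. If $i$ is superior, (c) proves the lemma. Otherwise $i$ was triggered at a round $v\in(t-a,t]$, and $v\ge t-2k+1\ge3k+2$ by (a). Since $a_i(v)\le a$, \eqref{eq:trigger}, \eqref{eq:est} and (c) give
\[
\Delta_i(v)\le\ell(v)+\delta+24F(a)+F(a)\le24k\delta+26\delta\sqrt a .
\]
By \eqref{eq:slow}, passing from $v$ to $t$ adds at most $4\delta\sqrt a$.
\end{proof}

\medskip\noindent
\textbf{Step 3: Charging regret backward.} Let $\phi(x)=\min\{x,A^2/x\}$ for $x>0$, and $\phi(0)=0$. The next lemma bounds the regret by a quantity that does not depend on the choices of the algorithm.

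\begin{lemma}\label{lem:charge}
On $\cG$, we have $\displaystyle\sum_{5k<t\le N}\reg(t)\le2\sum_{i=1}^k\sum_{u=1}^N\phi(\Delta_i(u))$.
\end{lemma}

\begin{proof}
Consider a pull of arm $i$ at a round $t>5k$ with regret $g>0$. Give it the window of rounds $(t-m,t]$, where $m=\lceil g^2/A^2\rceil$. By Lemma~\ref{lem:pull}, $m\le a_i(t)$. So the windows of arm $i$ lie in the epoch and are pairwise disjoint. For $u$ in the window, \eqref{eq:slow} gives
\[
|\Delta_i(u)-g|\le4\delta\sqrt{m-1}\le4\delta g/A\le g/2,
\]
and hence $2\phi(\Delta_i(u))\ge\phi(g)$. Therefore
\[
2\sum_{t-m<u\le t}\phi(\Delta_i(u))\ge m\phi(g)=\min\{mg,\;mA^2/g\}\ge g .
\]
Summing over the pulls proves the lemma.
\end{proof}

\medskip\noindent
\textbf{Step 4: Summing the charges.} Fix $i$, $u$ and an integer $j\ge0$. Given the other arms, the event $jA<\Delta_i(u)\le(j+1)A$ confines $r_i(u)\sim\pi$ to an interval of length $A\ge s$. By Lemma~\ref{lem:steady} in Appendix~\ref{app:steady}, it has probability at most $8\rho A$. On this event, $\phi(\Delta_i(u))\le A/\max\{1,j\}$. Gaps are at most $2\cR$, so
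\[
\E[\phi(\Delta_i(u))]\le8\rho A^2\Big(1+\sum_{1\le j\le2\cR/A}\frac1j\Big)\le8\rho A^2\Big(2+\log^+\frac{2\cR}A\Big).
\]
We bound the regret by $2\cR$ in the first $5k$ rounds, and in all rounds if $\cG$ fails. Lemmas~\ref{lem:good} and~\ref{lem:charge} then give
\[
\frac1N\sum_{t=1}^N\E[\reg(t)]\le16\rho kA^2\Big(2+\log^+\frac{2\cR}A\Big)+\frac{10\cR k}{N}+\cR s^2 .
\]
Since $k/N\le s^3\le s^2$, Theorem~\ref{thm:main} follows. \qed

\begin{remark}
The logarithm need not multiply $k^3$. Lemma~\ref{lem:pull} gives $\reg(t)\le\max\{48k\delta,60\delta\sqrt a\}$. Steps 3 and 4 apply with $A=60\delta$ to the pulls of regret at most $60\delta\sqrt a$. By Lemma~\ref{lem:steady}, the others cost at most $\sum_i48k\delta\,\P[0<\Delta_i(t)\le48k\delta]\le8\rho k(48k\delta)^2$ per round in expectation. Hence
$\overline{\reg}=O\big(\rho\delta^2(k^3+k\log^+(\cR/\delta))+\cR s^2\big)$, with an absolute constant.
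\end{remark}

\section{Conclusion and Future Directions}

We derived the regret bound for \alg{} from three properties of the rewards: the estimates are accurate, the gaps move like the square root of time, and the steady state gives little mass to short intervals. It would be interesting to establish these properties for AR processes of higher order. Another direction is the dependence on $k$. Two of its three powers come from the bound $24k\delta$ on the gap of the superior arm, so a sharper analysis should begin there.

\appendix

\section{Steady State Distribution of Rewards}\label{app:steady}

\begin{lemma}\label{lem:steady}
Every interval of length $x\ge s$ has $\pi$-measure at most $8\rho x$.
\end{lemma}

\begin{proof}
Let $r\sim\pi$, let $Z$ be an independent standard normal, and put $Y=\alpha r+sZ$. Then $r'=\cB(Y)$ also has law $\pi$. Taking expectations in $Y^2\ge (r')^2+2\cR|Y-r'|$ gives
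\begin{equation}\label{eq:moment}
(1-\alpha^2)\,\E[r^2]+2\cR\,\E|Y-r'|\le s^2 .
\end{equation}
So $\E|r|\le s/\sqrt{1-\alpha}$ and $\E|Y-r'|\le s^2/\cR$. For any real $b$ we have $\E|r-b|=\E|r'-b|$, and therefore
\[
\E|r-b+sZ|-\E|r-b|\le\E|r+sZ-r'|\le(1-\alpha)\E|r|+\E|Y-r'|\le\rho s^2 .
\]
On the other hand, $Z$ is symmetric and $\E|Z|>3/4$, so for each real $y$,
\[
\E|y+sZ|=\E\max\{|y|,s|Z|\}\ge\max\{|y|,3s/4\}\ge|y|+\tfrac s4\,\mathbf 1\{|y|\le s/2\}.
\]
Taking $y=r-b$ and comparing the two displays gives $\P[|r-b|\le s/2]\le4\rho s$. An interval of length $x\ge s$ is covered by $\lceil x/s\rceil\le2x/s$ closed intervals of length $s$.
\end{proof}

\section{Missing Proof of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1.} Let $h=\min\{\cR,2s/\sqrt{1-\alpha}\}$, so that $h\ge s$ and $\rho\le3/h$. By \eqref{eq:moment} and Markov's inequality, $\pi([-h,h])\ge3/4$. Partition $[-h,h]$ into at most $3h/s$ intervals of length at most $s$. By the Cauchy--Schwarz inequality, two independent samples from $\pi$ fall in the same interval with probability at least $(3/4)^2s/(3h)\ge\rho s/16$. Hence
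\[
\lim_{t\to\infty}\P[|r_1(t)-r_2(t)|\le s]\ge\rho s/16 .
\]

\textbf{Step 2.} Condition on the initial states, the noise before round $t$, and any internal randomness of the algorithm. Suppose that $|r_1(t)-r_2(t)|\le s$ and, by symmetry, that $I_t=1$. Let $Z$ denote a standard normal variable.

With probability $p_1=\P[1\le Z\le2]$, the variable $Z_1(t)$ has absolute value in $[1,2]$ and sign opposite to that of $r_1(t)$, where zero counts as positive. Then $y=\alpha r_1(t)+sZ_1(t)$ satisfies $|y|\le\max\{\cR-s,2s\}=\cR-s$. In particular $r_1(t+1)=y$. Also $|y-\alpha r_2(t)|\le3s$. So $Z_2(t)\ge4$ forces $r_2(t+1)\ge y+s$, and $Z_2(t)\le-4$ forces $r_2(t+1)\le y-s$.

The choice $I_{t+1}$ does not depend on $Z_2(t)$. Whichever arm is chosen, $\reg(t+1)\ge s$ with conditional probability at least $p_2=\P[Z\ge4]$. Together with Step 1, this gives $\overline{\reg}\ge p_1p_2\rho s^2/16$.
\end{proof}

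\section{Missing Proof of Section~\ref{sec:proof}}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Fix $i$ and $u$, and let $D_n=r_i(u+n)-\alpha^nr_i(u)$ for $n\ge0$. The map $\cB$ is $1$-Lipschitz and fixes $\alpha^{n+1}r_i(u)$, so $|D_{n+1}|\le|\alpha D_n+sZ_i(u+n)|$. For every real $\lambda$, it follows that
\[
\E\cosh(\lambda D_{n+1})\le e^{\lambda^2s^2/2}\,\E\cosh(\alpha\lambda D_n).
\]
Since $D_0=0$, induction gives $\E\cosh(\lambda D_n)\le\exp\big(\lambda^2F(n)^2/(2c_0^2)\big)$. The $D_n$ are uniformly bounded and converge in law to $\pi$, so this also holds for $n=\infty$ with $D_\infty\sim\pi$. For $1\le n\le\infty$, take $\lambda=c_0^2/F(n)$. Markov's inequality and $\cosh x\ge e^{|x|}/2$ yield
\[
\P[|D_n|>F(n)]\le2e^{-c_0^2/2}=\frac{s^2}{2kN^2}.
\]
There are $k\binom N2+kN\le kN^2$ nontrivial inequalities in \eqref{eq:good}, and a union bound completes the proof.
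\end{proof}

\end{document}
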